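# A short proof of the polynomial complexity of Potra's corrector-predictor method in a wide neighborhood of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Potra's complexity theorem for the higher order corrector-predictor method with exact line searches. The theorem concerns monotone horizontal linear complementarity problems and strictly feasible starting points in the $\mathcal N_\infty^-$ neighborhood of the central path. Both of its contraction estimates are obtained with the original exponents, for every dimension $n$ and all orders $m_c,m_p\ge1$ of the corrector and the predictor. In particular, the iteration complexity is $O(\sqrt nL)$ when $\max\{m_c,m_p\}=\Omega(\log n)$. The proof rests on one scalar recursion, which controls all the search directions together, and one two-sided centrality estimate, which serves both steps.

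**Key words.** linear complementarity problem, interior point method, wide neighborhood, higher order method, iteration complexity

## 1. Introduction

Path-following interior point methods must balance the reduction of the duality gap against the loss of centrality. Mizuno, Todd and Ye [7] assigned the two tasks to separate steps, a predictor and a corrector, and obtained $O(\sqrt nL)$ iteration complexity in a small neighborhood of the central path. Here $L$ is the logarithm of the ratio between the initial and the required duality gap.

The wide neighborhood $\mathcal N_\infty^-$ admits longer steps, but it is harder to analyze. Higher order search directions, studied by Monteiro, Adler and Resende [8], were used to improve the complexity in wide neighborhoods by Hung and Ye [3] and by Zhao [11]. First order methods in large neighborhoods were analyzed by Gonzaga [2] and by Ai and Zhang [1].

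Potra [9] proposed a method for monotone problems in which a corrector of order $m_c$ maximizes centrality, and a predictor of order $m_p$ then minimizes the gap within $\mathcal N_\infty^-$. The main theorem of that paper [9, Theorem 1] states that each iteration multiplies the gap by at most $1-\overline\chi/n^{1/2+\upsilon}$, where $\overline\chi>0$ is independent of the problem and of the orders, and

$$
\upsilon=\min\{\upsilon_c,\upsilon_p\},\qquad \upsilon_c=\frac1{2m_c},\qquad \upsilon_p=\frac{m_c+1}{2m_c(m_p+1)}. \tag{1}
$$

Thus a high order in either step is enough for $O(\sqrt nL)$ complexity. Liu and Potra [5] extended the approach to sufficient problems, and Potra and Stoer [10] developed related methods for infeasible starting points. Recently Ma, Végh and Vladu [6] improved the dependence on the handicap of a sufficient problem, using a different algorithm. We are not aware of an earlier simplification of the proof in [9].

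In this paper we prove Potra's theorem, for the same algorithm, by a shorter argument. We keep his overall plan, including his idea that a short predictor step forces a long step in the next corrector. There are three simplifications.

First, we do not estimate the search directions one by one. Their norms satisfy a quadratic recursion, which in [9], building on [3, 11], is solved with Catalan numbers. The second direction needs a separate calculation there, which uses $n\ge8$, and the resulting bounds must then be summed. We sum first. The partial sums satisfy $S_k\le\frac14+S_{k-1}^2$, so they never exceed $\frac12$. This gives both the positivity of the iterates and the truncation error. The device is a finite form of the classical method of majorants.

Second, we compare the centrality along a step with its own initial value, rather than with the parameter of the neighborhood. The computation behind the lower bound in [9, Lemma 1] then gives a two-sided estimate. This one estimate yields the gain in the corrector, the length of the corrector step, and the loss in the predictor.

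Third, we do not need a short predictor step to end on the boundary of the neighborhood. In [9] this is shown by estimating the derivative of the gap. For us it is enough that the step ends in the outer half of the neighborhood, which follows from the same two-sided estimate.

No result from the literature is used in the proofs. The superlinear convergence theorem and the discrete line searches of [9] are separate results and are not treated here.

Products, quotients, square roots and inequalities of vectors are understood componentwise. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. For $z=(x,s)\in\mathbb R^n\times\mathbb R^n$ we put $\mu(z)=x^Ts/n$.

## 2. The horizontal linear complementarity problem

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for a point with $\mu(z)=0$ in the feasible set

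$$
\mathcal F=\{z=(x,s)\ge0:\ Qx+Rs=b\}.
$$

The problem is *monotone* if $u^Tv\ge0$ whenever $Qu+Rv=0$. It is *skew-symmetric* if $u^Tv=0$ for all such $u,v$.

For $z\in\mathcal F$ with $\mu(z)>0$, we measure centrality by

$$
\varphi(z)=\min_{1\le l\le n}\frac{x_ls_l}{\mu(z)}\in[0,1].
$$

For $0<\beta<1$, the wide neighborhood $\mathcal N_\infty^-(1-\beta)$ is the set

$$
\mathcal D(\beta)=\{z\in\mathcal F:\ \mu(z)>0,\ \varphi(z)\ge\beta\}.
$$

All its points are strictly positive.

To a point $z\in\mathcal D(\beta)$, with $\mu=\mu(z)$, we attach the norm $\|a\|_z=\|a/\sqrt{\beta\mu\,xs}\,\|$. For all $a,u,v\in\mathbb R^n$ we have

$$
\left\|\frac a{xs}\right\|_\infty\le\|a\|_z\le\frac{\|a\|}{\beta\mu},\qquad\quad \frac{\|uv\|}{\beta\mu}\le\|su\|_z\,\|xv\|_z . \tag{2}
$$

The first two inequalities follow from $\beta\mu e\le\sqrt{\beta\mu\,xs}\le xs$. The last holds because $uv/(\beta\mu)$ is the product of $su/\sqrt{\beta\mu\,xs}$ and $xv/\sqrt{\beta\mu\,xs}$.

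Monotonicity enters only through the following standard fact (see, for example, [4]).

**Proposition 1.** *Let the HLCP be monotone and let $z\in\mathcal D(\beta)$. For every $a\in\mathbb R^n$, the system $su+xv=a$, $Qu+Rv=0$ has a unique solution, and $\|su\|_z\le\|a\|_z$, $\|xv\|_z\le\|a\|_z$.*

*Proof.* Any solution satisfies

$$
\|a\|_z^2=\|su\|_z^2+\|xv\|_z^2+\frac{2u^Tv}{\beta\mu}\ge\|su\|_z^2+\|xv\|_z^2 .
$$

Taking $a=0$ shows that the system, which is square, is nonsingular. ∎

## 3. The higher order corrector-predictor algorithm

We now describe Algorithm 1 of [9]. Its parameters are $0<\beta<1$, $0<\underline\gamma<\overline\gamma<1$, $0<\underline\sigma<\overline\sigma<1$, and integers $m_c,m_p\ge1$.

Each step starts from a point $z\in\mathcal D(\beta)$, with $\mu=\mu(z)$. It uses an order $m\ge1$ and numbers $\gamma\in[0,\overline\gamma]$ and $\epsilon\in\{0,1\}$. Put

$$
d^1=\gamma\mu e-(1+\epsilon)xs,\qquad d^2=\epsilon xs,\qquad d^i=0\quad(i\ge3).
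$$

By Proposition 1, the systems

$$
su^i+xv^i=a^i:=d^i-\sum_{j=1}^{i-1}u^jv^{i-j},\qquad Qu^i+Rv^i=0,\qquad i=1,\dots,m, \tag{3}
$$

determine the directions $(u^i,v^i)$ successively. The step moves along the arc

$$
z(\theta)=(x(\theta),s(\theta))=z+\sum_{i=1}^m\theta^i(u^i,v^i), \tag{4}
$$

on which $Qx(\theta)+Rs(\theta)=b$. We write $\mu(\theta)=\mu(z(\theta))$ and $f(\theta)=\varphi(z(\theta))$.

According to (3), the coefficient of $\theta^i$ in $x(\theta)s(\theta)$ is $d^i$ for $1\le i\le m$. Hence

$$
x(\theta)s(\theta)=q(\theta)\,xs+\gamma\theta\mu e+r(\theta),\qquad
\mu(\theta)=(q(\theta)+\gamma\theta)\mu+\frac{e^Tr(\theta)}n, \tag{5}
$$

where

$$
r(\theta)=\sum_{\substack{1\le i,j\le m\\ i+j>m}}\theta^{i+j}u^iv^j
$$

and $q(\theta)=(1-\theta)^{1+\epsilon}$, except that $q(\theta)=1-2\theta$ when $m=\epsilon=1$. In all cases $1-2\theta\le q(\theta)\le1-\theta$ on $[0,1]$.

**The corrector.** Take $m=m_c$, $\epsilon=0$, $\gamma\in[\underline\gamma,\overline\gamma]$ and $\sigma\in[\underline\sigma,\overline\sigma]$. The step-length $\theta_c$ is defined by

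$$
\begin{aligned}
\theta_0&=\sup\{\hat\theta\ge0:\ z(\theta)>0\ \text{ for all }\theta\in[0,\hat\theta]\},\\
\theta_1&=\sup\{\hat\theta\in[0,\theta_0]:\ \mu(\theta)\le(1-\sigma(1-\gamma)\theta)\mu\ \text{ for all }\theta\in[0,\hat\theta]\},\\
\theta_c&\in\operatorname{argmax}\{f(\theta):\ 0\le\theta\le\theta_1\}.
\end{aligned} \tag{6}
$$

For a skew-symmetric problem one takes $\sigma=1$ and $\theta_1=\theta_0$. This agrees with (6). Indeed, skew-symmetry applied to $(u^i,v^i)$, $(u^j,v^j)$ and their sum gives $(u^i)^Tv^j+(u^j)^Tv^i=0$. Thus $e^Tr(\theta)=0$ and $\mu(\theta)=(1-(1-\gamma)\theta)\mu$.

**The predictor.** Take $m=m_p$ and $\gamma=0$. In [9], $\epsilon=0$ if the problem has a strictly complementary solution and $\epsilon=1$ otherwise. Our proof allows either value. The step-length $\theta_p$ is defined by

$$
\begin{aligned}
\theta_2&=\sup\{\hat\theta\ge0:\ z(\theta)\in\mathcal D(\beta)\ \text{ for all }\theta\in[0,\hat\theta]\},\\
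\theta_p&\in\operatorname{argmin}\{\mu(\theta):\ 0\le\theta\le\theta_2\}.
\end{aligned} \tag{7}
$$

**Algorithm 1** (Potra [9]). Given $z^0\in\mathcal D(\beta)$, repeat for $k=0,1,\dots$

1. *(Corrector step.)* Form the corrector arc (4) at $z=z^k$ and find $\theta_c$ from (6). Put $\overline z^{\,k}=z(\theta_c)$.
2. *(Predictor step.)* Form the predictor arc (4) at $z=\overline z^{\,k}$ and find $\theta_p$ from (7). Put $z^{k+1}=z(\theta_p)$.

We write $\mu_k=\mu(z^k)$ and $\overline\mu_k=\mu(\overline z^{\,k})$. Ties in the line searches may be broken arbitrarily.

One convention, left implicit in [9], is needed. The gap may vanish at the endpoint $z(\theta_1)$ or $z(\theta_2)$ of a line search, so that $f$ is undefined there. That endpoint is then an exact solution of the HLCP, and the algorithm returns it and stops.

## 4. Polynomial complexity

The next proposition contains all the information that we need about the directions.

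**Proposition 2.** *Let the HLCP be monotone, let $z\in\mathcal D(\beta)$, and put $t=\beta/(16\sqrt n)$. For $0\le\theta\le t$, the arc (4) satisfies*

$$
z(\theta)>0,\qquad \|r(\theta)\|\le4\sqrt n\,\mu\,\theta\,(\theta/t)^m .
$$

*Proof.* Let $\eta_i=t^i\|a^i\|_z$ and $S_k=\eta_1+\dots+\eta_k$, with $S_0=0$. By (2) and Proposition 1,

$$
t^{i+j}\|u^iv^j\|_z\le\frac{t^{i+j}\|u^iv^j\|}{\beta\mu}\le\eta_i\eta_j . \tag{8}
$$

Both $\|xs\|_z=\sqrt{n/\beta}$ and $\|\mu e\|_z$ are at most $\sqrt n/\beta$. Since $t\le1$, it follows that

$$
\sum_i t^i\|d^i\|_z\le(\gamma+1+2\epsilon)\,\frac{t\sqrt n}\beta\le\frac14 .
$$

Taking norms in (3), multiplying by $t^i$ and summing, we obtain

$$
S_k\le\frac14+\sum_{i+j\le k}\eta_i\eta_j\le\frac14+S_{k-1}^2,\qquad k=1,\dots,m. \tag{9}
$$

By induction, $S_m\le\frac12$.

Now let $0\le\theta\le t$. By (2) and Proposition 1, $\theta^i\|u^i/x\|_\infty\le t^i\|su^i\|_z\le\eta_i$. Hence $x(\theta)\ge(1-S_m)x>0$, and likewise $s(\theta)>0$. Every term of $r(\theta)$ has degree at least $m+1$, so (8) gives

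$$
\|r(\theta)\|\le\beta\mu\,S_m^2\,(\theta/t)^{m+1}\le4\sqrt n\,\mu\,\theta\,(\theta/t)^m. \qquad ∎
$$

For the rest of the paper we put

$$
c=\tfrac14(1-\beta)\,\underline\gamma\,(1-\overline\gamma)(1-\overline\sigma),\qquad \lambda=\underline\sigma(1-\overline\gamma),\qquad \rho=\frac{ct}4 .
$$

On $[0,\rho]$ the same two estimates describe the corrector and the predictor.

**Corollary 1.** *Under the hypotheses of Proposition 2, for $0\le\theta\le\rho$ we have $z(\theta)>0$ and*

$$
\frac12\le\frac{\mu(\theta)}\mu\le1-\overline\sigma(1-\gamma)\theta, \tag{10}
$$

$$
\left|\frac{\mu(\theta)}\mu\bigl(f(\theta)-f(0)\bigr)-\gamma\bigl(1-f(0)\bigr)\theta\right|\le c\sqrt n\,\theta\,(\theta/\rho)^m . \tag{11}
$$

*Proof.* Since $\rho\le t$ and $(\rho/t)^m\le c/4$, Proposition 2 gives $z(\theta)>0$ and

$$
\|r(\theta)\|\le c\sqrt n\,\mu\,\theta\,(\theta/\rho)^m. \tag{12}
$$

In particular $|e^Tr(\theta)|/n\le c\theta\mu$. By (5),

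$$
1-(2+c)\theta\le\mu(\theta)/\mu\le1-(1-\gamma-c)\theta .
$$

This implies (10), because $(2+c)\rho\le\frac12$ and $c\le(1-\overline\sigma)(1-\gamma)$.

From (5) we also have

$$
x(\theta)s(\theta)-f(0)\mu(\theta)e
=q(\theta)\bigl(xs-f(0)\mu e\bigr)+\gamma\bigl(1-f(0)\bigr)\theta\mu\,e+\Bigl(I-\frac{f(0)}n ee^T\Bigr)r(\theta).
$$

The smallest component of the left side is $\mu(\theta)(f(\theta)-f(0))$. On the right side, the first vector has smallest component $0$, since $q(\theta)\ge0$, and the second is a multiple of $e$. The third has norm at most $\|r(\theta)\|$, since the matrix is symmetric with eigenvalues in $\{1,\,1-f(0)\}\subset[0,1]$. Taking smallest components and using (12) proves (11). ∎

We can now prove Theorem 1 of [9]. Its two constants $\chi$ and $\overline\chi$ may be taken equal.

**Theorem 1.** *Let the HLCP be monotone and let $z^0\in\mathcal D(\beta)$. Then Algorithm 1 is well defined. For every $k\ge0$, as long as the algorithm has not stopped at an exact solution, we have $z^k,\overline z^{\,k}\in\mathcal D(\beta)$, $\overline\mu_k\le\mu_k$, and*

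$$
\mu_{k+1}\le\Bigl(1-\frac\chi{n^{1/2+\upsilon_p}}\Bigr)\overline\mu_k,\qquad
\overline\mu_{k+1}\le\Bigl(1-\frac\chi{n^{1/2+\upsilon}}\Bigr)\overline\mu_k . \tag{13}
$$

*Here $\upsilon_p$ and $\upsilon$ are given by (1), and $\chi=\lambda c\beta/384$ depends only on $\beta,\underline\gamma,\overline\gamma,\underline\sigma,\overline\sigma$.*

*Proof.* Note that $\lambda\rho=6\chi/\sqrt n$ and $\beta+2c\le(1+\beta)/2$. We compare the two line searches with the trial step-lengths

$$
t_c=\rho\,n^{-\upsilon_c},\qquad t_p=\tfrac12\rho\,n^{-\upsilon_p}.
$$

**The corrector step.** Let $z^k\in\mathcal D(\beta)$. By Corollary 1, $\theta_1\ge\rho$; in the skew-symmetric case only the positivity of $z(\theta)$ is needed for this. By (6), $0\le\mu(\theta)\le(1-\lambda\theta)\mu_k$ for $0\le\theta\le\theta_1$, so $\theta_1$ is finite. Unless the algorithm stops, $\mu(\theta)>0$ on $[0,\theta_1]$, and $f$ is continuous there. Hence $\theta_c$ exists, and

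$$
\overline\mu_k\le(1-\lambda\theta_c)\mu_k\le\mu_k . \tag{14}
$$

We claim that

$$
\varphi(\overline z^{\,k})\ge\beta+c\,t_c, \tag{15}
$$

$$
\varphi(z^k)\le\frac{1+\beta}2\quad\Longrightarrow\quad\theta_c\ge\frac{t_c}6 . \tag{16}
$$

If $f(0)=\varphi(z^k)>(1+\beta)/2$, then (15) follows from $f(\theta_c)\ge f(0)$. Otherwise $g:=\gamma(1-f(0))\ge2c$. For $0\le\theta\le t_c$ we have $\sqrt n(\theta/\rho)^{m_c}\le1$, so the right side of (11) is at most $g\theta/2$. Since $\frac12\le\mu(\theta)/\mu\le1$, this gives

$$
\tfrac12g\theta\le f(\theta)-f(0)\le3g\theta,\qquad 0\le\theta\le t_c .
$$

By the lower bound, $f(\theta_c)\ge f(t_c)\ge f(0)+gt_c/2$, which proves (15). By the upper bound, $f(\theta)<f(0)+gt_c/2$ for $\theta<t_c/6$, which proves (16). In particular $\overline z^{\,k}\in\mathcal D(\beta)$.

**The predictor step.** Now the arc starts at $\overline z^{\,k}$ and $\gamma=0$. For $0\le\theta\le\rho$, Corollary 1 gives $z(\theta)>0$ and

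$$
\mu(\theta)\le(1-\lambda\theta)\overline\mu_k,\qquad |f(\theta)-f(0)|\le2c\sqrt n\,\rho\,(\theta/\rho)^{m_p+1}\le c . \tag{17}
$$

Since $(m_p+1)\upsilon_p=\frac12+\upsilon_c$, it follows that $|f(\theta)-f(0)|\le c\,t_c$ on $[0,t_p]$. By (15), $f(\theta)\ge\beta$ on this interval, so $\theta_2\ge t_p$.

If $\theta_2$ is finite and the algorithm does not stop, then $z(\theta_2)\in\mathcal D(\beta)$ by continuity. The polynomial $\mu(\theta)$ is positive on the closed search interval, so it attains its minimum there, even if $\theta_2=\infty$. Hence $\theta_p$ exists and $z^{k+1}\in\mathcal D(\beta)$. By induction on $k$, the algorithm is well defined. Moreover,

$$
\mu_{k+1}\le\mu(t_p)\le(1-\lambda t_p)\overline\mu_k .
$$

As $\lambda t_p=3\chi/n^{1/2+\upsilon_p}$, this proves the first inequality in (13).

**Combining the two steps.** Since $\overline\mu_{k+1}\le\mu_{k+1}$, the second inequality in (13) holds with $\upsilon_p$ in place of $\upsilon$. It remains to prove it with $\upsilon_c$, that is,

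$$
\overline\mu_{k+1}\le(1-\lambda t_c/6)\,\overline\mu_k . \tag{18}
$$

We keep the notation of the predictor step. If $\theta_2\ge\rho$, then $\overline\mu_{k+1}\le\mu_{k+1}\le\mu(\rho)\le(1-\lambda\rho)\overline\mu_k$, which implies (18).

If $\theta_2<\rho$, then $\theta_p<\rho$, and $f(\theta)<\beta$ for some $\theta\in[0,\rho]$. By (17), any two values of $f$ on $[0,\rho]$ differ by at most $2c$. Therefore

$$
\varphi(z^{k+1})=f(\theta_p)<\beta+2c\le\frac{1+\beta}2 .
$$

By (16) and (14), applied to the next corrector, $\overline\mu_{k+1}\le(1-\lambda t_c/6)\mu_{k+1}$. Since $\mu_{k+1}\le\overline\mu_k$, we again obtain (18). ∎

The iteration bounds of [9, Corollaries 2 and 3] follow.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $0<\varepsilon<n\mu_0$ and $L=\log(n\mu_0/\varepsilon)$. Within $1+\lceil\chi^{-1}n^{1/2+\upsilon}L\rceil$ iterations, Algorithm 1 finds an exact solution or a point of $\mathcal D(\beta)$ with $x^Ts\le\varepsilon$. If $\max\{m_c,m_p\}\ge\alpha\log n$ for a fixed $\alpha>0$, then $n^\upsilon\le\exp(1/\alpha)$, so the iteration complexity is $O(\sqrt nL)$.*

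*Proof.* Theorem 1 gives $\overline\mu_k\le\mu_0\exp(-k\chi/n^{1/2+\upsilon})$, which proves the first assertion. For the second, $\upsilon_c\le1/m_c$ and $\upsilon_p\le1/m_p$, so that $\upsilon\le1/\max\{m_c,m_p\}$. ∎

**Remark.** The argument also yields the $O((1+\kappa)\sqrt nL)$ bound that Liu and Potra [5] obtained for sufficient problems. Suppose that, instead of being monotone, the HLCP has the $P_*(\kappa)$ property for some $\kappa\ge0$:

$$
Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge-4\kappa\sum_l\max\{u_lv_l,0\}.
$$

Put $K=1+2\kappa$. In Proposition 1 we have $4u_lv_l\le a_l^2/(x_ls_l)$, so $u^Tv\ge-\kappa\beta\mu\|a\|_z^2$. The identity in its proof then gives $\|su\|_z^2+\|xv\|_z^2\le K\|a\|_z^2$, and the system is again nonsingular.

In Proposition 2, take $t=\beta/(16K\sqrt n)$ and $\eta_i=Kt^i\|a^i\|_z$. The right side of (8) becomes $\eta_i\eta_j/K$, while (9) and both conclusions hold as written. Corollary 1 and the proof of Theorem 1 then apply with this value of $t$. Thus Theorem 1 and Corollary 2 hold with $\chi/K$ in place of $\chi$.

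## 5. Conclusions

We have proved Potra's complexity theorem for monotone HLCP, with its original exponents and for all $n,m_c,m_p\ge1$. The recursion (9) bounds a weighted sum of the directions, so that bounds on the individual directions are not needed. The estimate (11) then describes the centrality along both steps. It shows that a predictor either reduces the gap by a factor $1-\Omega(1/\sqrt n)$ or ends in the outer half of the neighborhood, where the next corrector must take a step of length $\Omega(n^{-1/2-1/(2m_c)})$.
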